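\documentclass[graybox]{svmult}

\usepackage{amsmath,amssymb,booktabs}

\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\poly{\mathrm{poly}(n)}

\begin{document}

\title*{Equilibrium Propagation and \\ the Cost of Causal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{Equilibrium propagation trains a dissipative network with symmetric
couplings by comparing two of its own runs, using one accumulator per synapse.
It requires a static input. We consider the open problem of extending it to
time-dependent inputs without playing the data backward, and prove that no
comparably efficient extension exists. For every smooth, strongly convex,
non-quadratic unit potential, with or without inertia, we construct a network
of $3n$ units with a strongly convex energy that has the following property.
If a learner sees the data $p$ times in chronological order and keeps
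$S\ge n^2$ bits, its output has expected cosine $O(\sqrt{pS/n^3})$ with the
gradient. Its mean square error in learning a teacher network is
$\Omega(n^3/(pS))$ times that of a single exact gradient step. Both bounds are
sharp up to a logarithm. Hence a rule with polylogarithmically many bits per
synapse needs an almost linear number of phases, and the cubic memory of
real-time recurrent learning is necessary. We also determine how the required
memory depends on the length of the data.}

\section{Introduction}
When a neural network is realized as a physical system, it is natural to ask
that the dynamics which computes the output should also compute the update of
the weights. A standard model for such a system is
\begin{equation}
\mu\ddot x+\dot x+\nabla_x E(x,\theta,t)=0,\qquad \mu\ge0,
\label{dyn}
\end{equation}
with a given initial state. Here $\theta$ collects the weights, and the energy
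$E$ depends on $t$ through the input. For $\mu=0$ this is the gradient flow of
an energy-based model, while for $\mu>0$ it describes a network of damped
oscillators.

Suppose first that the input is static, and let $x^\beta$ be the equilibrium of
$E+\beta\ell$, where $\ell$ is the loss. Scellier and Bengio~\cite{sb} showed
that
\[
\frac{d}{d\theta}\,\ell(x^0)
=\frac{d}{d\beta}\Big|_{\beta=0}\partial_\theta E(x^\beta,\theta).
\]
The resulting rule, {\it equilibrium propagation} (EP), needs two phases and one
accumulator per synapse, whatever the size of the network. The same paper raised
the question of time-dependent inputs.

Several partial answers are known. Lagrangian versions of EP compare
trajectories subject to periodic or two-point boundary
conditions~\cite{massar,pourcel}, which a system started from an initial state
does not satisfy by itself. Hamiltonian echo methods~\cite{lopez,pourcel} use
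reversible dynamics and play the input backward. Damping can be handled when
the network is linear~\cite{berneman}, and non-conservative forces can be
handled at steady states~\cite{scurria}. This leaves open the case of a
nonlinear dissipative network that receives its data in their natural order.

In that case the gradient can be computed by real-time recurrent learning
(RTRL)~\cite{rtrl}, which stores $n^3$ numbers for $n$ units and $n^2$ weights.
The known alternatives with $O(n^2)$ storage are noisy~\cite{uoro,kf} or
biased~\cite{eprop,gle}. The limitations that we know of concern particular
families of estimators, such as perturbation methods~\cite{werfel} or Kronecker
sums~\cite{benzing}. They do not exclude that symmetry of the couplings,
convexity of the energy and a few additional phases could remove the
difficulty, as they do for static inputs.

We show that they cannot. Any procedure that presents the data $p$ times in
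chronological order and retains $S$ bits must satisfy
\[
pS=\Omega(n^3)
\]
in order to have a constant correlation with the gradient. The same condition is
necessary for learning from as few data as gradient descent does, whether or
not the procedure tries to estimate a gradient.

Section~\ref{sec:2} recalls where causality is lost in the variational approach
and defines the procedures under study. Section~\ref{sec:3} proves the lower
bound, Section~\ref{sec:4} shows that it is sharp, and Section~\ref{sec:5}
discusses its scope.

\section{Weighted actions and causality}
\label{sec:2}
Let $L(\theta)$ be a sum of losses evaluated along the solution of~\eqref{dyn}
at finitely many times in $(0,T)$. For $\mu>0$, Eq.~\eqref{dyn} is the
Euler--Lagrange equation of the weighted action (see~\cite{bateman})
\[
\mathsf A(x)=\int_0^T e^{t/\mu}\Bigl(E(x,\theta,t)-\frac\mu2|\dot x|^2\Bigr)dt .
\]
One can therefore imitate the static argument, as in~\cite{massar,pourcel}. Let
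$x^\beta$ be a smooth family of extremals of $\mathsf A+\beta L$, with $x^0$ the
free trajectory. Put $\zeta=\partial_\beta x^\beta|_{\beta=0}$ and
$\xi=\partial_\theta x^0$. Two integrations by parts give
\[
\frac{dL}{d\theta}
=\frac{d}{d\beta}\Big|_{\beta=0}\int_0^Te^{t/\mu}\,
\partial_\theta E(x^\beta,\theta,t)\,dt
-\mu e^{T/\mu}\bigl(\xi\cdot\dot\zeta-\zeta\cdot\dot\xi\bigr)(T).
\]
The integral can be accumulated at each synapse. The last term, however,
contains the full sensitivity $\xi$ that RTRL stores. It vanishes if the nudged
run ends in the same state as the free run, but this is a condition at the final
time. One might try to enforce it by shooting, or to avoid it with another
functional. The following definition covers all such attempts at finite
precision.

\begin{definition}
Cut the inputs and the targets into intervals of unit duration. A {\it sweep}
presents these intervals in chronological order. A {\it $(p,S)$-learner} makes
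$p$ sweeps and retains a string of $S$ bits after each interval. The new string
is an arbitrary Borel function of the old string, the data in the interval, the
indices of the sweep and of the interval, and a random seed. The output is a
function of the last string and the seed.
\end{definition}

The learner knows the network, and it is charged neither for the seed nor for
computation. Phases that run simultaneously on copies of the network count as
one sweep. A rule that keeps $b$ bits at each unit and synapse of a network with
$O(n)$ units, including all states, traces and weights, has $S=O(n^2b)$.

\medskip\noindent
{\bf From networks to streams. }
We shall reduce learning to a regression problem with delayed labels
(Table~\ref{table}). To do so we need a symmetric network that transmits signals
in one direction only. We obtain it by placing successive layers at
geometrically decreasing energy scales. This device is used for static networks
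in~\cite{xie,mishra}, and its analogue in time is the exponentially weighted
minimum principle of~\cite{liero}.

The streaming bound builds on two further ideas. The first, from the study of
forward passes in~\cite{mmn,ckkm,jain}, is that information travelling backward
must cross the end of the stream, where it competes with information about all
the other blocks. The second is the estimate of the Fisher information of a
communication protocol in~\cite{barnes}. The first two steps in the proof of
Lemma~\ref{stream} adapt that estimate.

\begin{table}[t]
\begin{tabular}{ll}
\toprule
{\bf Network} & {\bf Stream}\\
\midrule
Train of input pulses & Matrix $X_j$ of $n$ examples\\
Slow output units & Predictions $X_j\theta$\\
Target at the end of the train\quad & Labels $y_j$, which arrive after $X_j$\\
Presentation of the data & Pass over $X_1,y_1,\dots,X_K,y_K$\\
\bottomrule
\end{tabular}
\caption{The correspondence used in the lower bound.}
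\label{table}
\end{table}

\section{Lower bound for time-dependent inputs}
\label{sec:3}
Fix $\mu\ge0$ and a potential $V\in C^3(\R)$ such that $\inf V''>0$ and $V''$ is
not constant. Choose $z_0,z_1$ for which the stiffnesses $\kappa_i=V''(z_i)$
differ. The letters $c,C$ denote positive constants that depend only on $\mu$
and $V$, and $n$ is always sufficiently large. We write $|\cdot|$ for the
Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm of a matrix.

Let $1\le r\le n$ and $m=rn$. For a constant $B$ to be chosen in
Lemma~\ref{network}, set
\[
\alpha=n^{-B},\qquad \tau=\lceil B\ln n\rceil,\qquad
\nu=\frac1{4m\tau},\qquad \delta=\nu-\mu\nu^2 .
\]
The state is $x=(v,g,s)\in\R^r\times\R^n\times\R^n$, the trainable weights are
$\theta\in\R^{r\times n}\simeq\R^m$, and the energy is
\begin{equation}
\begin{aligned}
E(x,\theta,t)&=E_0(x)-v\cdot\theta u(t)-x\cdot b(t),\\
E_0(x)&=\sum_aV(v_a)+\sum_kV(g_k)+\frac\delta2|s|^2
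-\alpha\sum_{a,k}v_ag_k-\alpha\sum_kg_ks_k .
\end{aligned}
\label{energy}
\end{equation}
The inputs $u$ and $b$ are constructed from matrices
$X_1,\dots,X_K\in\R^{n\times m}$. We split row $k$ of $X_j$ into $r$ vectors
$X_j[k,a]\in\R^n$, so that $(X_j\theta)_k=\sum_aX_j[k,a]\cdot\theta_a$, where
$\theta_a$ is row $a$ of $\theta$.

Time is divided into $K$ blocks. Block $j$ starts with $4m$ slots of length
$\tau$, indexed by $(k,a,i,i')\in[n]\times[r]\times\{0,1\}^2$. The slots are
followed by a pause of length $\tau$, which ends at the {\it reading time}
$t_j$, and then by a pause of length $\tau/\nu$. Thus
\[
T=O(Km\log^2n).
\]

The input $b$ steers the network along a reference trajectory $\bar x$. This
trajectory starts at rest with all the coordinates of $\bar v$ and $\bar g$
equal to $z_0$, and it has $\bar s\equiv0$. During the first unit of time of the
slot $(k,a,i,i')$ it moves, with a fixed smooth profile, to the configuration
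in which $\bar v_a=z_i$, $\bar g_k=z_{i'}$, and the other coordinates of
$\bar v$ and $\bar g$ equal $z_0$. At all other times it is constant. We put
\[
b=\mu\ddot{\bar x}+\dot{\bar x}+\nabla E_0(\bar x),
\]
which is bounded by a constant and does not depend on the $X_j$. The input $u$
vanishes except during the second unit of time of each slot. There, in the slot
$(k,a,i,i')$ of block $j$,
\[
u(t)=\alpha^3(-1)^{i+i'}e^{\nu(t_j-t)}X_j[k,a].
\]
The exponential factor is at most $e^2$.

Finally, let $x$ solve~\eqref{dyn} with the initial data of $\bar x$, and define
the outputs
\[
o_j(\theta)=\frac{s(t_j)}\rho,\qquad
\rho=\frac{\alpha^5(\chi_0-\chi_1)^2}{1-2\mu\nu},\qquad
\chi_i=\frac1{\kappa_i-\delta}.
\]
For $\theta=0$ we have $x=\bar x$, so $o_j(0)=0$.

\begin{lemma}
\label{network}
If $B$ is a sufficiently large constant, then $E$ is strongly convex in $x$.
Moreover, if $|\theta|\le1$ and all the entries of $X_1,\dots,X_K$ are at most
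$n$ in absolute value, then for every $j$
\[
|o_j(\theta)-X_j\theta|\le n^{-10},\qquad
\|\partial_\theta o_j(0)-X_j\|\le n^{-10}.
\]
\end{lemma}

\begin{proof}
In this proof the degree of $\poly$ does not depend on $B$; note that
$1/\nu\le4n^3$. Let $J$ be the adjacency matrix of the couplings
in~\eqref{energy}. Its row sums are at most $n+1$, so
$\nabla_x^2E\succeq(\delta-\alpha(n+1))I\succeq\frac\delta2I$.

\par{\it Uncoupled units.}
The deviation $d=x-\bar x$ has zero initial data and solves
\[
\mu\ddot d+\dot d+H(t)d=\alpha Jd+(\theta u,0,0)-N(d,t).
\]
Here $H$ is diagonal with entries $V''(\bar v_a)$, $V''(\bar g_k)$ and $\delta$,
and $|N(d,t)|_\infty\le C|d|_\infty^2$ for $|d|_\infty\le1$.

The stiffness of a unit in $v$ or $g$ is bounded. It is constant, equal to
$\kappa_0$ or $\kappa_1$, between unit intervals that start at least $\tau$
apart. The propagator decays exponentially while the stiffness is constant, and
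each of the exceptional intervals costs a constant factor. Since $\tau$ is
large, the Green functions of these units satisfy
\begin{equation}
|\Gamma^v_a(t',t)|,\ |\Gamma^g_k(t',t)|\le Ce^{-c(t'-t)},\qquad t'\ge t.
\label{green}
\end{equation}
The Green function of an output unit is
\[
h(t)=\frac{e^{-\nu t}-e^{-(1/\mu-\nu)t}}{1-2\mu\nu},
\]
where the second exponential is omitted if $\mu=0$. Therefore the solution
operator $\mathcal G$ of $\mu\partial_t^2+\partial_t+H$ has norm at most $C/\nu$
on $L^\infty$.

\par{\it Expansion in the coupling.}
For $B$ large, the operator
$\mathcal K=\sum_{q\ge0}(\alpha\mathcal GJ)^q\mathcal G$ also has norm at most
$C/\nu$. We have $d=d^{\rm lin}-\mathcal KN(d)$, where
$d^{\rm lin}=\mathcal K(\theta u,0,0)$ is the linear response at zero weights
and has supremum norm at most $\alpha^3\poly$. Let $D(t)$ be the supremum norm
of $d$ on $[0,t]$. As long as $D(t)\le1$,
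\[
D(t)\le\alpha^3\poly+(C/\nu)D(t)^2 .
\]
Since $D$ is continuous and $D(0)=0$, it follows that $D(T)\le\alpha^3\poly$.
Hence $d-d^{\rm lin}$ is bounded by $\alpha^6\poly$.

The terms of $d^{\rm lin}$ with $q\ge3$ add up to at most $\alpha^6\poly$, and
those with $q\le1$ have no $s$-component. So, up to an error $\alpha^6\poly$,
both $s_k(t_j)$ and its linear response are equal to
\begin{equation}
\alpha^2\sum_a\int_0^{t_j}P_{ka}(t)\,\theta_a\cdot u(t)\,dt,
\label{leading}
\end{equation}
where
\[
P_{ka}(t)=\iint_{t<t'<t''<t_j}
h(t_j-t'')\,\Gamma^g_k(t'',t')\,\Gamma^v_a(t',t)\,dt'\,dt''.
\]

\par{\it Evaluation of the kernel.}
By~\eqref{green}, $|P_{ka}(t)|\le Ce^{-\nu(t_j-t)}$. Because of the long pauses,
the earlier blocks contribute at most $\alpha^5e^{-\tau}\poly$
to~\eqref{leading}.

Let $t$ belong to a pulse of block $j$. The region $t''-t\ge\tau-2$ contributes
$O(e^{-c\tau})$ to $P_{ka}(t)$. In the remaining region $t'$ and $t''$ lie in
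the same slot as $t$, so the stiffnesses are constant, and $t_j-t''\ge\tau$. The
Green function $\Gamma_\kappa$ of a unit with constant stiffness $\kappa$
satisfies
\[
\int_0^\infty e^{\nu\sigma}\Gamma_\kappa(\sigma)\,d\sigma
=\frac1{\mu\nu^2-\nu+\kappa}=\frac1{\kappa-\delta}.
\]
Dropping the fast exponential in $h$ and extending the integrals to infinity
therefore gives
\[
P_{ka}(t)=\frac{e^{-\nu(t_j-t)}}{1-2\mu\nu}\,\chi^v_a\chi^g_k+O(e^{-c\tau}),
\]
where $\chi^v_a,\chi^g_k\in\{\chi_0,\chi_1\}$ correspond to the positions of
$\bar v_a$ and $\bar g_k$ in that slot.

Now fix $(k',a')$ and sum $(-1)^{i+i'}\chi^v_a\chi^g_k$ over the four slots
$(k',a',i,i')$. The sum is $(\chi_0-\chi_1)^2$ if $(k',a')=(k,a)$. Otherwise one
of the two factors is constant and the sum is zero. Thus~\eqref{leading} equals
$\rho(X_j\theta)_k$ up to $\alpha^5e^{-c\tau}\poly$. After division by $\rho$
the total error is at most $(\alpha+e^{-c\tau})\poly$, and both claims follow
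for $B$ large.
\end{proof}

The next lemma bounds how much of the sum $\sum_jX_j^\top w_j$ can be recovered
when each vector $w_j$ arrives after the matrix that it multiplies. Entropies
are measured in nats.

\begin{lemma}
\label{stream}
Let $X_j\in\R^{n\times q}$ and $w_j\in\R^n$, $j=1,\dots,K$, have independent
standard Gaussian entries, and let $G=\sum_jX_j^\top w_j$. Consider a
deterministic algorithm that reads $X_1,w_1,\dots,X_K,w_K$ in this order $p$
times and keeps $S\ge1$ bits between items. Its transitions may depend on the
sweep and on the position. If $O$ is its final state, then
\[
\Ex\bigl|\Ex[G\mid O]\bigr|^2\le CS\bigl(pK+(p-1)(n+q)\bigr)
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $w=(w_1,\dots,w_K)$. Let $\Pi$ be the chronological list of the $pK$
states reached just after reading a matrix, and put $M_j=\Ex[X_j\mid w,\Pi]$.
Since $O$ is a function of $(w,\Pi)$, it suffices to bound
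$\Ex|\sum_jM_j^\top w_j|^2$.

\par{\it Orthogonality.}
Fix $w$. Given the previous entries, each entry of $\Pi$ imposes a constraint on
just one matrix. The inputs consistent with a prefix of $\Pi$ therefore form a
product set, and the matrices stay conditionally independent. Reveal $\Pi$ one
entry at a time. The conditional mean of $X_j^\top w_j$ is a martingale that
starts at zero and moves only at the steps congruent to $j$ modulo $K$.
Martingale increments at different steps are orthogonal, so
\begin{equation}
\Ex\Bigl|\sum_jM_j^\top w_j\Bigr|^2=\sum_j\Ex|M_j^\top w_j|^2 .
\label{orth}
\end{equation}

\par{\it Information carried forward.}
Let $A_j$ be the set of matrices which, in each of the $p$ sweeps, would take
the state observed before $X_j$ to the state observed after it. The product set
above, for the whole list, is $A_1\times\dots\times A_K$. Hence $M_j$ is the
barycenter of the standard Gaussian measure $\gamma$ restricted to $A_j$. By
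Jensen's inequality,
\[
e^{|M_j|^2}\le\frac1{\gamma(A_j)}\int e^{\langle M_j,X\rangle}\,d\gamma(X)
=\frac{e^{|M_j|^2/2}}{\gamma(A_j)} .
\]
Since $\prod_j\gamma(A_j)$ is the conditional probability of the observed list,
\begin{equation}
\sum_j\Ex|M_j|^2\le2\,\mathrm H(\Pi\mid w)\le2pKS.
\label{forward}
\end{equation}

\par{\it Information carried backward.}
When $p>1$, the matrix $M_j$ may depend on $w_j$. Let $F$ consist of the states
at the ends of the first $p-1$ sweeps, and put
$Z_j=(F,X_1,w_1,\dots,w_{j-1},X_j)$. From $Z_j$ one can simulate every sweep up
to and including $X_j$. Thus $Z_j$ determines $A_j$ and $M_j$.

Let $\Delta_j$ be the relative entropy of the conditional law of $w_j$ given
$Z_j$ with respect to the standard Gaussian law. By independence of the items
and the chain rule,
\begin{equation}
\sum_j\Ex\Delta_j=\sum_j\mathrm I(w_j;F\mid X_1,w_1,\dots,X_j)
\le\mathrm H(F)\le(p-1)S.
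\label{backward}
\end{equation}

\par{\it Change of measure.}
Put $R=\sqrt n+\sqrt q$ and $\Lambda=16R^2$. Let $M$ be a fixed matrix with
singular values $\sigma_i\le4R$, and let $w'$ be a standard Gaussian vector.
Then
\[
\ln\Ex\exp\frac{|M^\top w'|^2}{4\Lambda}
=-\frac12\sum_i\ln\Bigl(1-\frac{\sigma_i^2}{2\Lambda}\Bigr)
\le\frac{|M|^2}{2\Lambda}.
\]
We apply the entropy inequality $\Ex_Qf\le\mathrm{KL}(Q\|P)+\ln\Ex_Pe^f$
conditionally on $Z_j$. On the event $\|M_j\|\le4R$ it gives
\begin{equation}
\Ex\bigl[\,|M_j^\top w_j|^2\mid Z_j\bigr]\le2|M_j|^2+4\Lambda\Delta_j .
\label{change}
\end{equation}

On the complementary event, $\|M_j\|\le2(\|M_j\|-2R)_+$. Conditional Jensen and
the bound $\Pr(\|X_j\|>R+t)\le e^{-t^2/2}$ (\cite{davidson}, Theorem~II.13)
yield
\[
\Ex(\|M_j\|-2R)_+^4\le\Ex(\|X_j\|-2R)_+^4\le8e^{-n/2}.
\]
Since $\Ex|w_j|^4=n(n+2)$, the Cauchy--Schwarz inequality shows that this event
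contributes at most an absolute constant to $\Ex|M_j^\top w_j|^2$.
Combining~\eqref{orth}--\eqref{change}, we obtain the bound
$4pKS+4\Lambda(p-1)S+CK$, and $\Lambda\le32(n+q)$.
\end{proof}

We can now specify the learning problem. The matrices $X_j$ have independent
standard Gaussian entries. A teacher with unknown weights $|\theta^*|\le1$
provides, at time $t_j$, the target $y_j=o_j(\theta^*)+w_j$, where the $w_j$ are
independent standard Gaussian vectors. The loss is
\[
L(\theta)=\frac12\sum_{j=1}^K|o_j(\theta)-y_j|^2 .
\]
The cosine of two vectors is taken to be zero if either of them vanishes.

\begin{theorem}
\label{main}
Let $1\le K\le n^4$ and $m\le S\le nm/p$, and suppose that either $p=1$ or
$K\ge m$. The following statements hold for the network~\eqref{energy}.
\begin{enumerate}
\item If $\theta^*=0$, the output $\widehat G$ of every $(p,S)$-learner
satisfies
\[
\Ex\cos\bigl(\widehat G,-\nabla L(0)\bigr)\le C\sqrt{\frac{pS}{nm}} .
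\]
\item The output $\widehat\theta$ of every $(p,S)$-learner satisfies
\[
\sup_{|\theta^*|\le1}\Ex|\widehat\theta-\theta^*|^2
\ge c\,\min\Bigl\{1,\ \frac{nm}{pS}\cdot\frac m{Kn}\Bigr\}.
\]
\item The single gradient step $-\nabla L(0)/(Kn)$, projected on the unit ball,
has mean square error at most $Cm/(Kn)$ for every $|\theta^*|\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call the data {\it good} if all the entries of the $X_j$ and the $w_j$ are at
most $n$ in absolute value. This fails with probability at most $e^{-n}$. On
good data, Lemma~\ref{network} and $\|X_j\|\le n^{5/2}$ give
\begin{equation}
\Bigl|\nabla L(0)+\sum_jX_j^\top(X_j\theta^*+w_j)\Bigr|\le1 .
\label{grad}
\end{equation}
Both lower bounds will be proved on average over a fixed distribution, so we may
fix the learner's seed. The learner then reads $X_1,y_1,\dots,X_K,y_K$
deterministically and keeps $S$ bits between items. Under our assumptions, the
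bound of Lemma~\ref{stream} is at most $CpSK$ for every $q\le m$.

\par{\it Alignment.}
Here $y_j=w_j$. Normalize $\widehat G$ to have norm one or zero, and put
$Q=\sqrt{Knm}$. By~\eqref{grad},
\[
\cos\bigl(\widehat G,-\nabla L(0)\bigr)
\le\frac{\widehat G\cdot G}Q+\Bigl|1-\frac{|G|}Q\Bigr|+\frac2Q
+2\cdot\mathbf 1_{\text{not good}} .
\]
By Lemma~\ref{stream}, the first term has expectation at most
$C\sqrt{pSK}/Q=C\sqrt{pS/(nm)}$. The variable $|G|^2/Q^2$ is the product of two
independent normalized chi-square variables, with $Kn$ and $m$ degrees of
freedom. It has mean one and variance $O(1/n)$. The other terms therefore
contribute $O(n^{-1/2})$, which is absorbed because $S\ge m$.

\par{\it Learning.}
Consider first the ideal targets $y_j=X_j\theta^*+w_j$. The score of the data
with respect to $\theta^*$ is $G=\sum_jX_j^\top w_j$. The final string $O$ takes
finitely many values, and each of their probabilities is a smooth function of
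$\theta^*$ that is either positive or identically zero. Differentiating under
the integral shows that the trace of the Fisher information of $O$ is
\[
\mathcal I(\theta^*)=\Ex\bigl|\Ex[G\mid O]\bigr|^2 .
\]

Fix $\theta^*$, and let $e$ be a unit vector of which it is a multiple. The
component $e\cdot G$ has second moment $Kn$. For the orthogonal component,
condition on all the vectors $X_je$. Then $X_j$ is a known function of its
restriction to $e^\perp$, and $y_j$ is a known function of $w_j$. These
restrictions and the $w_j$ are still independent standard Gaussians, so
Lemma~\ref{stream} applies with $q=m-1$. By conditional Jensen,
\[
\mathcal I(\theta^*)\le Kn+CpSK\le CpSK .
\]

The van Trees inequality~\cite{gill} states that, for a $C^1$ prior density
$\varpi$ on a cube in $\R^m$ that vanishes on the boundary, the Bayes mean
square error of any function of $O$ is at least
\[
m^2\Big/\Bigl(\int\mathcal I\,\varpi+\int|\nabla\varpi|^2/\varpi\Bigr).
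\]
Take $\varpi(\theta)=\prod_i\sqrt m\cos^2(\pi\sqrt m\,\theta_i/2)$ on
$[-m^{-1/2},m^{-1/2}]^m$. This cube lies in the unit ball, and the second
integral equals $\pi^2m^2$. The ideal risk is thus at least
$c\min\{1,m^2/(pSK)\}$, a quantity that is at least $cn^{-4}$.

By Lemma~\ref{network}, the laws of the ideal and of the actual data are within
$\sqrt K\,n^{-10}+e^{-n}\le2n^{-8}$ in total variation. We may project
$\widehat\theta$ on the unit ball, after which the squared error is at most $4$.
The two risks then differ by at most $8n^{-8}$, which proves the second
statement.

\par{\it One gradient step.}
The vector $(Kn)^{-1}\sum_jX_j^\top(X_j\theta^*+w_j)$ is an average of $Kn$
independent vectors, each with mean $\theta^*$ and total variance
$(m+1)|\theta^*|^2+m\le3m$. The third statement follows from~\eqref{grad} and
from the bound on the probability that the data are not good.
\end{proof}

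Take $m=K=n^2$. One exact gradient step then learns the teacher with mean square
error $O(1/n)$. A rule with $b$ bits per synapse and $p$ phases has error
$\Omega(1/(pb))$ and alignment $O(\sqrt{pb/n})$, for $pb\le cn$. To match the
gradient in either sense it needs $pb=\Omega(n)$.

\section{Sharpness of the bounds}
\label{sec:4}
On the instances above, the first two statements of Theorem~\ref{main} are sharp
up to a logarithm. If $S\ge Cm\log n$, a learner can keep about $S/(m\log n)$
rows of each $X_j$ until $y_j$ arrives, choosing different rows in different
sweeps. It thereby sums a fraction $\varphi\asymp pS/(nm\log n)$ of the $Kn$
independent terms in~\eqref{grad}. This gives an alignment of order
$\sqrt\varphi$ and a mean square error $O(m/(\varphi Kn))$.

\begin{remark}
In a single {\it reversed} sweep $y_j$ precedes $X_j$, and $O(m\log n)$ bits
suffice to sum all the terms. On these instances the factor $n$ is therefore
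entirely due to the order of presentation.
\end{remark}

The dependence on the horizon is also sharp. Consider a general recurrence
$x_t=f_t(x_{t-1},\theta)$ with loss $L=\sum_{t\le T}\ell_t(x_t)$. Suppose that
it has $O(n)$ states and $O(n^2)$ weights, and that $f_t$ and $\ell_t$ are known
functions of $O(n)$ numbers revealed at step $t$. Assume that
$\|\partial_xf_t\|\le1$, as is the case for the unit-time map of~\eqref{dyn}
when $\mu=0$ and $E$ is convex. Assume also that $T$, the data, the states and
the first two derivatives of $f_t$ and $\ell_t$ in all their arguments are
polynomially bounded in $n$.

\begin{proposition}
\label{upper}
Using words of $O(\log n)$ bits, $\nabla L$ can be computed to any fixed
inverse-polynomial accuracy in each of the following ways:
\begin{enumerate}
\item in one sweep with $O(n^2+nT)$ words;
\item in $p\le n$ sweeps with $O(n^3/p)$ words;
\item in $O(\log T)$ sweeps with $O(n^2+n\sqrt T)$ words.
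\end{enumerate}
\end{proposition}

\begin{proof}
The first method stores the data and backpropagates. The second runs RTRL on a
fraction $1/p$ of the weights in each sweep.

\par{\it Checkpoints for the adjoint.}
The third method is a variant of checkpointing~\cite{griewank}. Write
$A_t=\partial_xf_t$ along the trajectory. The adjoint is defined by
$\lambda_T=0$ and $\lambda_{t-1}=A_t^\top(\lambda_t+\nabla\ell_t)$, and
$\nabla L=\sum_t(\partial_\theta f_t)^\top(\lambda_t+\nabla\ell_t)$. For $a<b$
we have
\[
\lambda_a=\Phi_b^\top\lambda_b+\sum_{a<t\le b}\Phi_t^\top\nabla\ell_t,
\qquad\Phi_t=A_t\cdots A_{a+1}.
\]
If $\lambda_b$ is known, the right-hand side can be accumulated forward in time
with $O(n^2)$ words. So, if the adjoint is stored at the right endpoints of a
partition of $[0,T]$, one sweep computes it at all the midpoints, reusing the
same workspace. After $\lceil\frac12\log_2T\rceil$ sweeps there are $O(\sqrt T)$
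intervals of length $O(\sqrt T)$. A last sweep stores one interval at a time
and backpropagates from its right endpoint.

\par{\it Rounding.}
Since the $f_t$ are nonexpansive, errors in the states accumulate at most
additively. Every other recursion used above consists of multiplication by some
$A_t$ or $A_t^\top$ and addition of polynomially bounded terms. The final error
is therefore at most a polynomial times the rounding unit, provided that this
unit is a sufficiently small inverse polynomial.
\end{proof}

Let $T$ be polynomial in $n$ with $T\ge Cn^2\log^2n$, and apply
Theorem~\ref{main} with $K=m\asymp\min\{\sqrt T/\log n,\,n^2\}$. Together with
Proposition~\ref{upper}, this determines the worst-case memory needed for
constant alignment. With polylogarithmically many sweeps it is, up to
logarithmic factors,
\[
\min\{n\sqrt T,\ n^3\}.
\]
For a single sweep and $T\ge Cn\log^2n$, the choice $K=1$ and
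$m\asymp\min\{T/\log^2n,\,n^2\}$ gives in the same way $\min\{nT,\,n^3\}$.

\section{Conclusions}
\label{sec:5}
We have shown that the efficiency of equilibrium propagation does not extend to
nonlinear dissipative networks whose data are presented in chronological order.
Even with symmetric couplings and a strongly convex energy, the product of
memory and sweeps must be of the order of the number of units times the number
of weights (Theorem~\ref{main}). Any saving in this product is paid for by a
proportional loss of statistical efficiency.

This is a worst-case statement. Our networks have polynomially weak couplings
and slow output units, and the theorem does not exclude good local rules for
networks that forget quickly. Nor does it apply to registers of unlimited
precision or to protocols that play the data backward. We leave open whether
sweeps in both directions allow $O(n^2\log n)$ bits to suffice for all
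dissipative networks.

\end{document}
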